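# On Rieder's convergence rate for inexact Newton regularizations: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton method `REGINN` for nonlinear ill-posed problems in Hilbert spaces is studied in the setting of Rieder (1999). The derivative satisfies a local factorization condition, the inner scheme is a linear filter with sufficient decay, the tolerances are suitably restricted, and the initial guess is close to the solution and satisfies a source condition. Rieder's error bound, including its constant, is derived from one elementary lemma about a single Newton step. Under the same assumptions, this lemma also improves his rate to the optimal order $\delta^{1/2}$ in the noise level $\delta$.

## 1. Introduction

We are concerned with the ill-posed equation

$$F(x)=y^\delta \tag{1.1}$$

for a continuously Fréchet differentiable map $F:\mathsf D(F)\subset X\to Y$ between Hilbert spaces. The data approximate $y=F(x^\dagger)$ up to a known *noise level* $\delta>0$:

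$$\|y-y^\delta\|\leqslant\delta. \tag{1.2}$$

Rieder's algorithm `REGINN` [8] applies Newton's method to (1.1), regularizes each linearized equation, and stops after $N$ steps by the discrepancy principle. The main result of [8], theorem 5.1, is the rate

$$\|x^\dagger-x_N\|=\mathcal O\big(\delta^{(1-\log_{1/\eta}\Lambda)/2}\big)$$

with an explicit constant. It holds under the assumptions of section 2 for initial guesses $x_0$ close to $x^\dagger$ with $x^\dagger-x_0\in\mathsf R(F'(x_0)^*)$. Here $\eta$ bounds the reduction factor of the residuals, $\Lambda$ bounds the growth factor of certain source elements, and $\eta\Lambda<1$ is required.

Subsequent work treats weaker source conditions [9], conjugate gradients as inner scheme [10], and a unified convergence theory [7]. Optimal rates were obtained for particular inner schemes by Hanke [3] and Jin [5].

We give a short proof of Rieder's theorem for his whole class of inner schemes. A Newton step turns the current source element into the next one by an explicit formula. This formula bounds the new error before $F$ is evaluated at the new iterate. Hence one estimate controls the source elements and keeps the iteration near $x^\dagger$, and nothing has to be summed over earlier steps.

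Section 2 fixes the method and the assumptions. Section 3 contains the lemma on one step, from which Rieder's theorem follows in section 4. Section 5 is a supplement that gives the optimal order. In the last section we compare our argument with earlier ones and say what we have taken from them. The proofs need only the functional calculus for bounded self-adjoint operators.

## 2. The algorithm and the standing assumptions

Let $B\subset\mathsf D(F)$ be the closed ball of radius $\rho>0$ about $x^\dagger$, and let $0<\theta\leqslant1$. For $u,v\in B$ we require

$$\|F'(v)\|^2\leqslant\theta,\qquad F'(v)=Q(v,u)F'(u),\qquad \|I-Q(v,u)\|\leqslant C_Q\|v-u\| \tag{2.1}$$

with $Q(v,u)\in\mathcal L(Y)$ and $C_Q\rho<1/2$. Let $\widetilde C_Q$ bound $\|Q\|$ on $B\times B$. As $Q(u,u)=I$, we have $\widetilde C_Q\geqslant1$.

The Taylor remainder

$$E(v,u):=F(v)-F(u)-F'(u)(v-u)=\int_0^1\big[Q(u+t(v-u),u)-I\big]F'(u)(v-u)\,\mathrm dt$$

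satisfies $\|E(v,u)\|\leqslant\frac12C_Q\|v-u\|\big(\|F(v)-F(u)\|+\|E(v,u)\|\big)$. With $\omega:=C_Q\rho/(1-C_Q\rho)$ and $\|v-u\|\leqslant2\rho$ this gives

$$\|E(v,u)\|\leqslant\omega\,\frac{\|v-u\|}{2\rho}\,\|F(v)-F(u)\|\leqslant\omega\,\|F(v)-F(u)\|. \tag{2.2}$$

The inner scheme is defined by piecewise continuous functions $g_r:[0,\theta]\to\mathbb R$, $r\in\mathbb N_0$, with $g_0=0$. Put $p_r(t):=1-t\,g_r(t)$. For $r\geqslant1$ and $t\in[0,\theta]$ we require

$$|g_r(t)|\leqslant C_g\,r^\alpha,\qquad |p_r(t)|\leqslant1,\qquad t\,|p_r(t)|\leqslant C_p\,r^{-\alpha} \tag{2.3}$$

with positive constants $C_g$, $C_p$, $\alpha$. Examples are Tikhonov–Phillips regularization, the truncated singular value decomposition, Landweber iteration and the $\nu$-methods with $\nu\geqslant1$, see [8, example 4.3]. Shifting the index gives

$$t\,|p_{r-1}(t)|\leqslant C_I\,r^{-\alpha}\quad\text{for } r\geqslant1,\qquad C_I:=\max\{1,2^\alpha C_p\}. \tag{2.4}$$

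For an iterate $x_k$ we write

$$A_k:=F'(x_k),\qquad b_k:=y^\delta-F(x_k),\qquad d_k:=\|b_k\|,\qquad e_k:=x^\dagger-x_k.$$

`REGINN` stops at the first index $N$ with $d_N\leqslant R\delta$. While $d_k>R\delta$, it picks a *tolerance* $\mu_k$ and sets

$$x_{k+1}=x_k+A_k^*\,g_{i_k}(A_kA_k^*)\,b_k,\qquad i_k:=\min\{r\geqslant1:\|p_r(A_kA_k^*)b_k\|<\mu_kd_k\}. \tag{2.5}$$

This is the algorithm of [8], because $s=g_r(A_k^*A_k)A_k^*b_k$ equals $A_k^*g_r(A_kA_k^*)b_k$ and has the linear residual $b_k-A_ks=p_r(A_kA_k^*)b_k$.

The parameters are restricted as in [8, lemma 4.6]. For some $\tau>1$ and $\eta\in\,]0,1[$,

$$\omega<\frac{\eta}{\eta+1+\tau},\qquad R\geqslant\frac{\tau(1+\omega)}{\eta-\omega(\eta+1+\tau)}, \tag{2.6}$$

$$\tau\Big(\omega+\frac{(1+\omega)\delta}{d_k}\Big)\leqslant\mu_k\leqslant\eta-(1+\eta)\omega. \tag{2.7}$$

By (2.6), a tolerance satisfying (2.7) exists whenever $d_k>R\delta$. Also, $\omega<1/3$ and $R\geqslant\tau/\eta$.

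Assumptions (1.2), (2.1), (2.3), (2.6) and (2.7) are in force in all statements below. Further, $\Lambda$ denotes any number with

$$\Lambda\geqslant\widetilde C_Q(1+\kappa)\qquad\text{where }\kappa:=\frac{C_gC_I}{\tau-1}. \tag{2.8}$$

## 3. Analysis of one Newton step

**Lemma 3.1.** *Let $x_k\in B$, $d_k>R\delta$ and $e_k=A_k^*w_k$ with $w_k\in Y$. Then $i_k$ exists and*

$$\|e_{k+1}\|^2\leqslant2\eta\Lambda\,\|w_k\|\,d_k. \tag{3.1}$$

*If $x_{k+1}\in B$, then there is a $w_{k+1}\in Y$ such that*

$$e_{k+1}=A_{k+1}^*w_{k+1},\qquad\|w_{k+1}\|\leqslant\Lambda\|w_k\|,\qquad d_{k+1}\leqslant\eta\,d_k. \tag{3.2}$$

**Proof.** Put $T:=A_kA_k^*$ and $\beta:=\mu_kd_k>0$. We have $b_k=Tw_k+z_k$ with $z_k:=y^\delta-y+E(x^\dagger,x_k)$. By (2.2) and (2.7),

$$\|z_k\|\leqslant\delta+\omega(d_k+\delta)\leqslant\beta/\tau.$$

Hence (2.4) yields

$$\|p_{r-1}(T)b_k\|\leqslant C_I\,r^{-\alpha}\|w_k\|+\beta/\tau\qquad\text{for } r\geqslant1.$$

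The right-hand side is less than $\beta$ for large $r$, so $i:=i_k$ exists. For $r=i$ the left-hand side is at least $\beta$, by minimality if $i\geqslant2$ and by $\mu_k<1$ if $i=1$. Therefore

$$\|g_i(T)\|\leqslant C_g\,i^\alpha\leqslant\kappa\tau\|w_k\|/\beta.$$

According to (2.5), $e_{k+1}=A_k^*\widehat w$ with $\widehat w:=w_k-g_i(T)b_k$. From $b_k=Tw_k+z_k$ we get the two identities

$$\widehat w=p_i(T)w_k-g_i(T)z_k,\qquad T\widehat w=p_i(T)b_k-z_k. \tag{3.3}$$

They show that

$$\|\widehat w\|\leqslant\big(1+\kappa\tau\|z_k\|/\beta\big)\|w_k\|\leqslant(1+\kappa)\|w_k\|,\qquad\|T\widehat w\|\leqslant2\beta\leqslant2\eta d_k. \tag{3.4}$$

Since $\|e_{k+1}\|^2=\langle\widehat w,T\widehat w\rangle$, this proves (3.1).

Now let $x_{k+1}\in B$. By (2.1) and (2.8), $w_{k+1}:=Q(x_k,x_{k+1})^*\widehat w$ has the first two properties in (3.2). Finally, $b_{k+1}=p_i(T)b_k-E(x_{k+1},x_k)$, so that

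$$d_{k+1}\leqslant\mu_kd_k+\omega(d_k+d_{k+1}). \tag{3.5}$$

As $\mu_k+\omega\leqslant\eta(1-\omega)$ by (2.7), we obtain $d_{k+1}\leqslant\eta d_k$. □

## 4. Termination and regularization property

It remains to iterate the lemma.

**Theorem 4.1.** *Let $x_0\in B$, $e_0=A_0^*w_0$ and $d_0>R\delta$. Assume that*

$$\eta\Lambda<1\qquad\text{and}\qquad2\|w_0\|\,d_0\leqslant\rho^2. \tag{4.1}$$

*Then* `REGINN` *is well defined and stops after $N\leqslant1+\log_\eta(R\delta/d_0)$ steps. We have $\|e_k\|\leqslant\rho(\eta\Lambda)^{k/2}$ for $k\leqslant N$ and, with $\gamma:=\log_{1/\eta}\Lambda\in\,]0,1[$,*

$$\|x^\dagger-x_N\|\leqslant\sqrt{\frac{(R+1)\,\|w_0\|\,\Lambda}{1-C_Q\rho}\Big(\frac{d_0}{R}\Big)^{\gamma}}\;\delta^{(1-\gamma)/2}. \tag{4.2}$$

**Proof.** The statements

$$x_k\in B,\qquad e_k=A_k^*w_k,\qquad\|w_k\|\leqslant\Lambda^k\|w_0\|,\qquad d_k\leqslant\eta^kd_0$$

hold for $k=0$. If they hold for $k$ and $d_k>R\delta$, then (3.1) and (4.1) give $\|e_{k+1}\|^2\leqslant(\eta\Lambda)^{k+1}\rho^2<\rho^2$. Thus $x_{k+1}\in B$, and by (3.2) they hold for $k+1$.

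Consequently $N$ is finite and $R\delta<d_{N-1}\leqslant\eta^{N-1}d_0$. This gives the bound on $N$ as well as

$$\|w_N\|\leqslant\Lambda\,\eta^{-\gamma(N-1)}\|w_0\|\leqslant\Lambda\Big(\frac{d_0}{R\delta}\Big)^\gamma\|w_0\|.$$

By (2.2), $\|A_Ne_N\|\leqslant(1+\omega)\|y-F(x_N)\|\leqslant(R+1)\delta/(1-C_Q\rho)$. Hence

$$\|e_N\|^2=\langle w_N,A_Ne_N\rangle\leqslant\frac{(R+1)\,\delta}{1-C_Q\rho}\,\|w_N\|, \tag{4.3}$$

and (4.2) follows. □

To recover the formulation of [8] we only have to compare constants. Those of [8] are

$$\widetilde C_g:=\sup_{r,t}\,t|g_r(t)|,\qquad\lambda:=\kappa+\widetilde C_g,\qquad\Lambda:=1+\widetilde C_Q\lambda,\qquad C_W:=\widetilde C_Q(1+\lambda)/\Lambda. \tag{4.4}$$

**Corollary 4.2** (Rieder [8, theorem 5.1]). *With the constants (4.4), let $\sigma:=\eta\Lambda<1$, $e_0=A_0^*w_0$ and $d_0>R\delta$. Let the ball about $x_0$ with radius*

$$a:=\sqrt{\frac{2C_gC_IC_W\,\tau}{(\tau-1)\,m}}\;\frac{\|w_0\|^{1/2}\,\|y-F(x_0)\|^{1/2}}{1-\sqrt\sigma}$$

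*lie in the interior of $B$, where $m>0$ is the smallest tolerance (any $m\in\,]0,\eta]$ will do). Then* `REGINN` *terminates and*

$$\|x^\dagger-x_N\|\leqslant\sqrt{\frac{C_W(R+1)\,\|w_0\|\,\Lambda}{1-C_Q\rho}\Big(\frac{d_0}{R}\Big)^{\log_{1/\eta}\Lambda}}\;\delta^{(1-\log_{1/\eta}\Lambda)/2}.$$

**Proof.** We check the hypotheses of theorem 4.1, which suffices because $C_W\geqslant1$. From $p_r(\theta)\to0$ we get $\widetilde C_g\geqslant1$. So (2.8) holds and $\Lambda>2$. Hence $R>1/\eta>2$ and $\|y-F(x_0)\|\geqslant d_0-\delta\geqslant d_0/2$.

Take $r$ so large that $t:=2C_pr^{-\alpha}\leqslant\theta$. Then (2.3) gives $1/2\leqslant1-p_r(t)=t\,g_r(t)\leqslant2C_gC_p$, so $C_gC_I\geqslant1/4$. Moreover, $m(1-\sqrt\sigma)^2\leqslant\sigma(1-\sqrt\sigma)^2\leqslant1/16$. The inclusion of the balls now yields $x_0\in B$ and

$$\rho^2\geqslant a^2\geqslant8\|w_0\|\,\|y-F(x_0)\|\geqslant4\|w_0\|\,d_0. \qquad\Box$$

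The bound is stated in [8] for $\delta\to0$. We have obtained it for every $\delta>0$ with $d_0>R\delta$. Since $d_0\leqslant\|y-F(x_0)\|+\delta$, it implies $x_N\to x^\dagger$ as $\delta\to0$.

## 5. The optimal order

Nothing in this section is needed for Rieder's theorem. We show that the loss $\gamma$ in the exponent disappears if the first inequality in (3.4) is kept. For $q\in\,]0,1[$ put

$$M(q):=\exp\Big(\frac{1+\kappa}{1-q}+\frac{3\kappa}{1-\eta}\Big).$$

**Lemma 5.1.** *Let $e_0=A_0^*w_0$ and $q\in\,]0,1[$. Suppose that* `REGINN` *has performed $n\geqslant0$ steps and that $\|e_k\|\leqslant\rho q^k$ for $k\leqslant n$. Then the source elements constructed in lemma 3.1 satisfy $\|w_n\|\leqslant M(q)\|w_0\|$.*

**Proof.** Let $k<n$ and $\zeta_k:=\tau\|z_k\|/(\mu_kd_k)\leqslant1$. Since $\|Q(x_k,x_{k+1})\|\leqslant1+2C_Q\rho q^k\leqslant1+q^k$, estimate (3.4) gives

$$\|w_{k+1}\|\leqslant\exp(q^k+\kappa\zeta_k)\,\|w_k\|.$$

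It therefore suffices to show that $\zeta_k\leqslant q^k+3\eta^{n-1-k}$. This is clear for $k=n-1$, so let $k\leqslant n-2$.

The first inequality in (2.2) yields $\|z_k\|\leqslant\delta+q^k\omega(d_k+\delta)$. By (2.7), $\zeta_k\leqslant q^k+\tau\delta/(\mu_kd_k)$. Further, (3.5) together with $\omega\leqslant\mu_k$ and $\omega<1/3$ gives $d_{k+1}\leqslant3\mu_kd_k$. Hence

$$\tau\delta\leqslant\eta R\delta<\eta\,d_{n-1}\leqslant\eta^{n-1-k}d_{k+1}\leqslant3\eta^{n-1-k}\mu_kd_k. \qquad\Box$$

**Theorem 5.2.** *Let $x_0\in B$, $e_0=A_0^*w_0$ and $d_0>R\delta$. Assume that either*

*(a) (4.1) holds, as it does in corollary 4.2, and $q:=\sqrt{\eta\Lambda}$, or*

*(b) $q:=\sqrt\eta$ and $2\Lambda M(q)\|w_0\|\,d_0\leqslant\rho^2$.*

*Then* `REGINN` *terminates and*

$$\|x^\dagger-x_N\|\leqslant\sqrt{\frac{M(q)\,(R+1)\,\|w_0\|}{1-C_Q\rho}}\;\delta^{1/2}.$$

**Proof.** By lemma 5.1 and the argument for (4.3), we only need termination and $\|e_k\|\leqslant\rho q^k$ for $k\leqslant N$. In case (a) both are part of theorem 4.1.

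In case (b), suppose that the bound holds for $k\leqslant n$ and that $d_n>R\delta$. Lemmas 3.1 and 5.1 give $d_n\leqslant\eta^nd_0$ and

$$\|e_{n+1}\|^2\leqslant2\eta\Lambda\,M(q)\|w_0\|\,\eta^nd_0\leqslant\rho^2\eta^{n+1}.$$

This completes the induction, and $d_n\leqslant\eta^nd_0$ forces termination. □

In case (b) the restriction $\eta\Lambda<1$ is traded for a stronger condition on the initial guess. Tolerances near 1 are then admissible when $\omega$ is small.

## 6. Discussion and conclusion

The closest earlier argument is that of [8], and we have kept several of its ingredients:

- the idea of following source elements along the iteration, and the concluding estimate (4.3);
- the bound on $i_k$, which is the classical argument for the discrepancy principle, see [1] and [8, lemma 4.4];
- the residual estimate (3.5), which is [8, lemma 4.1] and goes back to Hanke [2].

Conditions of the type (2.1) and (2.2) come from Hanke, Neubauer and Scherzer [4]. Interpolating an error between a source norm and a residual is standard in the linear theory [1].

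The simplification lies in the use of (3.3). In [8], $w_k$ is expressed through all previous corrections and is bounded by an induction of Gronwall type (lemma 4.5). A separate argument keeps the iterates in $B$: the norms of the regularizing operators are estimated, the corrections are shown to decay geometrically with the help of a lower bound on the tolerances (lemma 4.6), and their lengths are summed. Here the two bounds in (3.4) replace both arguments. Termination of the inner loop is not imported from the linear theory, since it follows from the inequality that bounds $i_k$.

Hanke [3] proved order optimality for the Levenberg–Marquardt scheme. Jin [5] did so for four inner schemes: Landweber iteration, implicit iteration, asymptotic regularization and Tikhonov regularization. His result covers Hölder source conditions and Hilbert scales, which we do not treat. A uniform bound on the source norm, as in our lemma 5.1, is central there too [5, lemma 4.4]. It is reached through monotonicity of the error, checked for each scheme separately, and through estimates for products and perturbations of filter functions. That theorem does not contain corollary 4.2, as it covers neither the truncated singular value decomposition nor the $\nu$-methods. A step-by-step recursion for source elements also appears in Jin's analysis of Landweber-type methods [6].

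We have not found the order $\delta^{1/2}$ for the whole class (2.3) in the literature. Theorem 5.2 shows that it already holds under the hypotheses of [8, theorem 5.1].
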